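# Optimal Throughput Versus Computation Time Tradeoffs for Memoryless Scheduling with Bounded Queue Counters in Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar and Ray showed that, in a tree of maximum degree $\Delta$ under primary interference, a fraction $1-\epsilon$ of the maximum throughput region can be attained in $O(\Delta/\epsilon)$ time per schedule. We determine how far this can be improved by policies that, like theirs, are memoryless, do not know the arrival rates, and see the queues only through counters that saturate at some level $B$. The links may share randomness, a clock and the topology. A link's computation time counts the counters it reads and the distance to the farthest one.

For small $\epsilon$, we prove that the optimal computation time, in the worst case over trees with at most $N$ links and degree at most $\Delta$, is
$$\Theta\big(\min\{N,1/\epsilon\}+\Delta\min\{\log_\Delta N,1/\epsilon\}\big).$$
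The lower bound uses independent single-hop arrivals in batches of $2B-1$ packets, which are Bernoulli arrivals for one-bit counters. Its constants do not depend on $B$. The policy of Sarkar and Ray attains the bound once siblings are suitably ordered. For Bernoulli arrivals on long paths, we also show that information must travel $\Omega(1/(\epsilon B))$ hops when $\epsilon B$ is small, whereas one hop suffices when $B\ge 8/\epsilon^2$.

## I. INTRODUCTION

A dynamic scheduling policy for a wireless network has to compute a new schedule in every slot. It is therefore judged both by the fraction of the maximum throughput region it attains and by the time a link needs to reach its decision. Many achievable tradeoffs between these quantities are known. Much less is known about which tradeoffs are impossible.

Sarkar and Ray [1] obtained a particularly simple tradeoff for trees under primary interference. Their policy TREE-PARTITION-MATCHING (TPM) silences a random $\epsilon$ fraction of the levels and applies fixed priorities in the remaining pieces. It loses a fraction $\epsilon$ of the throughput region, and each decision depends on $O(\Delta/\epsilon)$ links. The policy needs no arrival statistics, keeps no state between slots, and asks of a queue only whether it is empty. We ask whether the factors $\Delta$ and $1/\epsilon$ are artifacts of partitioning or are forced on every policy of this kind.

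We study the class COUNTER($B$) of memoryless policies that do not know the arrival rates and observe a queue of length $Q$ through the counter $\min\{Q,B\}$. TPM belongs to COUNTER(1). A link may read counters adaptively and anywhere in the network. It is charged for the number it reads and for its *reach*, the distance to the farthest one. All other computation is free. For single-hop traffic in trees and small $\epsilon$, we obtain the following results about policies in this class that attain a fraction $1-\epsilon$ of the region.

- **Reach.** In every tree that contains a long enough path, arrivals in batches of $\beta$ packets force a reach of order $\min\{1,\beta/B\}/\epsilon$, once this quantity exceeds a constant (Section V-A). This is also a lower bound on the number of communication rounds, whatever the message size.
- **Reads.** In a complete tree of degree $\Delta\ge3$ and depth $\Theta(1/\epsilon)$, batches of $2B-1$ packets force some link to read $\Omega(\Delta/\epsilon)$ counters per slot on average (Section V-B).
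- **The optimal tradeoff.** Ordering siblings by subtree size makes TPM optimal within constant factors, in the worst case over trees of any given size and degree, provided batches of $2B-1$ packets must be supported (Section VI).
- **Larger counters.** On paths with Bernoulli arrivals, counters of $\Theta(\log(1/\epsilon))$ bits are necessary and sufficient for constant computation time (Section VII).

Thus the bound $O(\Delta/\epsilon)$ of [1] cannot be improved in this class when $N\ge\Delta^{1/\epsilon}$. For smaller trees it can. For example, when $N$ is polynomial in $\Delta$, it becomes $O(\Delta+1/\epsilon)$.

The main obstacle to a lower bound is that a scheduler influences its own inputs. It may avoid the states on which it performs badly, and it may keep some queues short in order to signal to other links. We show that heavy load leaves almost no room for this. In a heavily loaded path of $o(1/\epsilon)$ links, alternate links must be served together in nearly every slot. Their independent arrivals then drive their queues apart, so that usually at most one of them is short. Almost every counter is therefore saturated. Links with small reach cannot detect the arrival rates, and links that read few counters cannot find the node where the traffic branches.

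## II. RELATED LITERATURE

Tassiulas and Ephremides [2] characterized the maximum throughput region and attained it using all queue lengths. They also studied policies that use only the empty or nonempty status of queues [3]. Li and Negi [4] showed that static priorities are optimal for acyclic interference graphs. Mohan, Gopalan and Kumar [5] designed throughput-optimal one-bit policies for paths and certain clusters of cliques. With static priorities, a decision may depend on arbitrarily distant links. The work closest to ours is [1], which bounds this dependence in trees at the cost of a fraction $\epsilon$ of the throughput, and proves no lower bound.

Other tradeoffs are possible outside our class. Sanghavi, Bui and Srikant [6] attain a fraction $k/(k+2)$ in $O(k)$ rounds in any network under primary interference, using the previous schedule and exact queue lengths. Adaptive CSMA [7] also keeps state over time. The policies of [1] for cyclic and geometric graphs use exact queue lengths. Our lower bounds do not apply to these policies.

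Known negative results mostly concern particular rules, such as maximum size matching [8] and maximal scheduling [9]. The argument in [8] uses fresh arrivals to recreate a bad pattern of nonempty queues, and we borrow this idea in Lemma 2. Garncarek, Jurdziński and Kowalski [10] bound the throughput of memoryless stations that see only their own queue on a shared channel with adversarial arrivals. Xu and Zhong [11] study how memory and noisy information limit a central scheduler. We know of no earlier matching lower bound for the tradeoff in [1].

Our cost measures come from distributed computing [12], local computation algorithms [13] and volume complexity [14]. The difficulty of determining parity locally on a path is classical [12], and strong query lower bounds are known for approximate matching in general graphs [15]. In those settings the input is chosen independently of the algorithm's past actions, so the bounds do not by themselves imply instability under independent arrivals. Lemma 1 supplies that step here. Its proof uses an exponential potential, a standard tool in load balancing [16]. The sibling order in Section VI is borrowed from heavy path decomposition [17].

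## III. SYSTEM MODEL

The network is a tree $G$. Two links are *adjacent* if they share a node, and adjacent links interfere. The distance between two links is the least number of steps between adjacent links that leads from one to the other.

Time is slotted, and each link $l$ has an initially empty queue that evolves as
$$Q_l(t+1)=Q_l(t)-D_l(t)+A_l(t).$$
The arrivals $A_l(t)$ are bounded nonnegative integers, independent over $l$ and $t$, and identically distributed over $t$ with mean $\lambda_l$. In each slot, each link decides whether to *attempt*. Link $l$ *succeeds*, and $D_l(t)=1$, if it is nonempty, it attempts, and no adjacent nonempty link attempts. Otherwise $D_l(t)=0$. Thus our lower bounds permit collisions, although the policies in our upper bounds never cause them.

In *$\beta$-batch traffic*, $A_l(t)$ equals $\beta$ with probability $\lambda_l/\beta$ and is $0$ otherwise. Bernoulli traffic is the case $\beta=1$.

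**Definition 1:** As in [1], the network is *stable* if there is a finite $\Gamma$ such that, with probability 1, $\limsup_{T}\frac1T\sum_{t<T}Q_l(t)\le\Gamma$ for every $l$.

The *load* of a node is the total rate of its incident links. Since a tree is bipartite, the closure of its maximum throughput region consists of the rate vectors with all loads at most 1.

**Definition 2:** Traffic is *admissible* if every load is less than $1-\epsilon$. A policy is *$\epsilon$-efficient* for a type of traffic if the network is stable under all admissible traffic of that type. If no type is named, all traffic in our model is meant.

**Definition 3:** A policy in COUNTER($B$) is designed for a given $G$. It uses a random seed $\omega$ that is known to all links and independent of the arrivals. In slot $t$, link $l$ reads some of the counters $\min\{Q_m(t),B\}$, one at a time, and then decides whether to attempt. Each of its choices is an arbitrary function of $l$, $t$, $\omega$ and the values it has read so far in that slot. Neither these functions nor the law of $\omega$ depends on the arrival rates.

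The seed includes any private randomness and may correlate different slots. The vector of all counters is called the *input*. The *reach* of a link in a slot is the largest distance to a link whose counter it reads, or $0$ if it reads none. Its *computation time* is one plus its number of reads plus its reach. A protocol that starts each slot from the counters and runs $k$ rounds of messages between adjacent links defines a policy with reach at most $k$.

For a random sequence $Y(t)$, write
$$\langle Y\rangle=\frac1T\sum_{t<T}\mathbb E\,Y(t).$$
The symbol $o(1)$ below refers to $T\to\infty$. The *average* of $Y$ is $\limsup_T\langle Y\rangle$, and the *frequency* of an event is the average of its indicator.

Our lower bounds use stability only through the relation
$$\langle D_l\rangle=\lambda_l-\mathbb E\,Q_l(T)/T=\lambda_l-o(1).\tag{1}$$
To verify it, note that a queue falls by at most one per slot. Hence $Q_l(T)\ge\gamma T$, with $0<\gamma\le1$, implies $\sum_{t<2T}Q_l(t)\ge\gamma^2T^2/2$. Stability thus gives $Q_l(T)/T\to0$ almost surely, and bounded convergence gives (1).

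We make no attempt to optimize constants.

## IV. A FRAMEWORK FOR LOWER BOUNDS IN HEAVILY LOADED TREES

A *spider* is a subtree $S$ of one of two forms:

- a path with at least two links, which is its only *leg*;
- three paths, its *legs*, that have one end node in common and are otherwise disjoint.

We identify $S$ with its set of links. A node is *inner* if it meets at least two links of $S$. Number the links of each leg consecutively, starting from the common node if there are three legs. The odd-numbered links of a leg form a *class*, and so do its even-numbered links. A path has two classes, and every spider has at most six.

Choose numbers $a_l\in\{1/3,2/3\}$, $l\in S$, that sum to 1 at every inner node. There are two choices for a path and one for three legs. *Tight traffic* on $S$ is $\beta$-batch traffic with $\lambda_l=(1-2\epsilon)a_l$ on $S$ and $\lambda_l=0$ elsewhere. It is admissible. In this section the traffic is tight, the policy is in COUNTER($B$), and $\epsilon\le1/8$. Thus $1/4\le\lambda_l\le2/3$ on $S$.

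A slot is *wasted* if some inner node meets no successful link. Let $W(t)$ be the indicator of this event. A slot that is not wasted has two properties.

- **Observation 1:** The values $D_l(t)$ alternate between 0 and 1 along each leg, and so are constant on each class.
- **Observation 2:** A nonempty link of $S$ succeeds if and only if it attempts. Indeed, it has an inner end node, and its attempt prevents every other success at that node.

Put $H=\max\{B,\beta\}$ and $X_l(t)=Q_l(t)-D_l(t)$. A link of $S$ is *short* in slot $t$ if $X_l(t)<H$. Let $Z(t)$ be the indicator that some class contains two or more short links. The next lemma is the basis of both lower bounds.

**Lemma 1:** If the network is stable under tight traffic on $S$, then
$$\langle W\rangle+\langle Z\rangle\le1350\,\epsilon|S|H/\beta+o(1).$$

The intuition is that the shortest queue of a class grows more slowly than the arrival rate whenever another queue is close to it, because an arrival at only one of the two need not raise the minimum. Yet the minimum is served at the full rate, except in wasted slots. Since it cannot become negative, such near-ties must be paid for by wasted slots.

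*Proof:* At most one link succeeds at a node in any slot. By (1), each inner node therefore lacks a success in a fraction $2\epsilon+o(1)$ of the slots. There are fewer than $|S|$ inner nodes, so
$$\langle W\rangle\le2\epsilon|S|+o(1).\tag{2}$$

Fix a class $\mathcal K$ and a link $l_0\in\mathcal K$. Let $\lambda$ be the common rate in $\mathcal K$, and put $p=\lambda/\beta$. Let $Z_{\mathcal K}(t)$ indicate that $\mathcal K$ contains at least two short links. Let $\mathcal F_t$ be generated by $\omega$ and the arrivals before slot $t$, so that $\mathcal F_t$ determines $X(t)$. Define
$$\Psi(x)=H\ln\sum_{l\in\mathcal K}e^{-x_l/H}.$$
By Observation 1, the departures satisfy
$$\Psi(X(t))-\Psi(Q(t))\ge\min_{l\in\mathcal K}D_l(t)\ge D_{l_0}(t)-W(t).\tag{3}$$

For the arrivals, put
$$w_l=\frac{e^{-X_l(t)/H}}{\sum_{m\in\mathcal K}e^{-X_m(t)/H}},\qquad Y=\sum_{l\in\mathcal K}w_l\frac{A_l(t)}{\beta}\in[0,1].$$
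Then $\Psi(Q(t+1))-\Psi(X(t))=H\psi(\beta/H)$, where $\psi(\theta)=\ln(1-Y+Ye^{-\theta})$. We have $\psi(0)=0$ and $\psi'(0)=-Y$. For $0\le\theta\le1$,
$$\psi''(\theta)=\frac{Y(1-Y)e^{-\theta}}{(1-Y+Ye^{-\theta})^2}\ge\frac{Y(1-Y)}e.$$
Given $\mathcal F_t$, independence of the arrivals shows that $Y$ has mean $p$ and variance $p(1-p)\sum_lw_l^2$. Since $\beta/H\le1$, Taylor's theorem gives
$$\mathbb E\big[\Psi(Q(t+1))-\Psi(X(t))\mid\mathcal F_t\big]\ge-\lambda+\frac{\beta\lambda(1-p)}{2eH}\Big(1-\sum_lw_l^2\Big).\tag{4}$$

The last term is always nonnegative. If $Z_{\mathcal K}(t)=1$, the two smallest values $X_l(t)$ in the class lie in $[0,H)$. The two largest weights are then within a factor $e$ of each other, so
$$\sum_lw_l^2\le\max_lw_l\le\frac e{1+e}.$$
Also $\lambda(1-p)\ge\lambda(1-\lambda)\ge3/16$ and $2e(1+e)<21$. Hence the last term of (4) is at least $\beta Z_{\mathcal K}(t)/(112H)$.

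Add (3) and (4), take expectations, and average over $t<T$. Since $\Psi(Q(T))\le\Psi(0)=\Psi(Q(0))$,
$$0\ge\langle D_{l_0}\rangle-\lambda-\langle W\rangle+\frac{\beta}{112H}\langle Z_{\mathcal K}\rangle.$$
By (1) and (2), $\langle Z_{\mathcal K}\rangle\le224\,\epsilon|S|H/\beta+o(1)$. Summing over at most six classes and adding (2) proves the lemma. ∎

For a set $P$ of links, let $b_P$ be the input that equals $B$ on $P$ and $0$ elsewhere. Let $I(t)$ indicate that the input in slot $t$ is $b_S$. When at most six links are short, six batches suffice to produce this input, however large $S$ is. The next lemma shows that a policy cannot use its clock or seed to keep this from happening in inconvenient slots.

**Lemma 2:** Let $\beta=2B-1$ and $\kappa=9^{-6}$. If $J(t)\in\{0,1\}$ is a function of $t$ and $\omega$, then
$$\langle JI\rangle\ge\kappa\big(\langle J\rangle-\langle Z\rangle\big)-o(1).$$

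*Proof:* Here $H=\beta$. Condition on $\mathcal F_t$ and suppose that $Z(t)=0$, so that at most six links are short. Each of them, independently, receives a batch during slots $t,\dots,t+B-1$ with probability at least
$$1-e^{-\lambda_lB/\beta}\ge1-e^{-1/8}\ge1/9.$$
Suppose that all of them do. A link sends at most $B-1$ packets in slots $t+1,\dots,t+B-1$. Therefore every $l\in S$, short or not, has $Q_l(t+B)\ge\beta-(B-1)=B$.

Since $\mathcal F_t$ determines $J(t+B)$, we obtain
$$\mathbb E[J(t+B)I(t+B)]\ge\kappa\,\mathbb E[J(t+B)(1-Z(t))]\ge\kappa\big(\mathbb EJ(t+B)-\mathbb EZ(t)\big).$$
Now average over $t$. The shift by $B$ changes each average by at most $B/T$. ∎

## V. LOWER BOUNDS FOR COUNTER($B$) POLICIES THAT APPROXIMATE THE MAXIMUM THROUGHPUT REGION

We apply the framework first to the reach (Section V-A) and then to the number of reads (Section V-B).

### A. Reach in Trees That Contain a Long Path

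Let $c_1=5\cdot10^{-6}$.

**Theorem 1:** Let $k\ge0$ be an integer, let the tree $G$ contain a path of $8k+9$ links, and suppose that
$$\epsilon(k+1)\le c_1\min\{1,\beta/B\}.$$
Let a policy in COUNTER($B$) be $\epsilon$-efficient for $\beta$-batch traffic. Then, under some admissible $\beta$-batch traffic, some link has reach greater than $k$ with frequency at least $1/80$.

The idea is to watch five widely spaced links that must be served together. Usually at least three of them see only saturated counters on the path. Their decisions then ignore the arrival rates, and they fix the schedule of the whole path.

*Proof:* Let $S$ be the path, with links numbered $1,\dots,8k+9$. For $i=0,\dots,4$, put $l_i=1+i(2k+2)$. These five links lie in one class, and no link is within distance $k$ of two of them.

Let $f_i(t)\in\{0,1\}$ be the decision that $l_i$ would make in slot $t$ on input $b_S$, with 1 denoting an attempt. Let $M(t)$ be the majority of these five values. It depends only on $t$ and $\omega$.

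Fix either of the two tight traffic patterns on $S$, and let $F_i(t)$ indicate that $l_i$ has reach greater than $k$. Consider a slot $t\ge1$ in which $W(t)$, $Z(t-1)$ and all $F_i(t)$ vanish. At most two links were short in slot $t-1$, so the input differs from $b_S$ in at most two places.

For at least three indices $i$, the input therefore agrees with $b_S$ within distance $k$ of $l_i$. Each such $l_i$ is nonempty, reads the same values as on $b_S$, and decides $f_i(t)$. By Observations 1 and 2, $f_i(t)=D_{l_i}(t)=D_1(t)$ for these indices. Hence $D_1(t)=M(t)$.

The hypothesis gives $\epsilon|S|H/\beta\le9c_1$, and $1350\cdot9c_1<1/16$. By (1) and Lemma 1,
$$\big|\lambda_1-\langle M\rangle\big|\le\langle W\rangle+\langle Z\rangle+\sum_i\langle F_i\rangle+o(1)\le\frac1{16}+\sum_i\langle F_i\rangle+o(1).$$
The quantity $\langle M\rangle$ is the same under both traffic patterns, whereas their values of $\lambda_1$ differ by $(1-2\epsilon)/3\ge1/4$. The ten terms $\langle F_i\rangle$, five from each pattern, thus sum to at least $1/8-o(1)$. One of them has upper limit at least $1/80$. ∎

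### B. Number of Reads in Complete Trees

Let $\Delta\ge3$ and $d=\Delta-1$. The tree $G(\Delta,n)$ has a root with a single child $v_0$, below which lies a complete $d$-ary tree of depth $n$. It has maximum degree $\Delta$ and $1+d+\dots+d^n\le\Delta^n$ links. We measure depth from $v_0$.

We define a random pair of links $(x,y)$ and a spider $S_{xy}=P_x\cup P_y$ in two cases.

- **Even $n\ge2$.** Choose $j$ uniformly from $\{0,\dots,n-1\}$ and a uniform node $u$ at depth $j$. Choose a uniform ordered pair of distinct children of $u$, and an independent uniform leaf in the subtree of each. Let $x$ and $y$ be the links ending at these leaves. Let $P_x$ and $P_y$ be the paths from the root to these leaves. Then $S_{xy}$ has three legs, which meet at $u$.
- **$n=1$.** The tree is a star with $\Delta$ links. Choose a uniform ordered pair of distinct links $x,y$, and put $P_x=\{x\}$ and $P_y=\{y\}$.

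In both cases the law of $(x,y)$ is symmetric. Put $R=n(\Delta-2)/32$. For fixed $t$ and $\omega$, call $(x,y)$ *bad* if, on input $b_{S_{xy}}$, either the slot is wasted for $S_{xy}$ or one of $x,y$ reads more than $R$ counters.

**Lemma 3:** For every policy in COUNTER($B$), every $t$ and every $\omega$, the pair $(x,y)$ is bad with probability at least $1/16$.

Link $x$ knows its own path to the root, but the other leg can leave that path at any of $n(\Delta-2)$ links. Unless $x$ or $y$ finds the branch, the two legs cannot agree on which of them is served at $u$.

*Proof:* Let $f(x)\in\{0,1\}$ be the decision of $x$ on input $b_{P_x}$. We call this computation the *reference run* of $x$. We first find an event $\mathcal E$ of probability at least $1/8$ on which the decisions $f(x)$ and $f(y)$, if made on input $b_{S_{xy}}$, would force a wasted slot.

For $n=1$, take $\mathcal E=\{f(x)=f(y)\}$. On this event the two links collide or both stay silent. If $f=1$ on exactly $a$ links, the complement of $\mathcal E$ has probability $2a(\Delta-a)/(\Delta(\Delta-1))\le3/4$.

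For even $n$, take
$$\mathcal E=\{f(x)=f(y)=(n-j)\bmod2\}.$$
The links $x$ and $y$ have number $n-j$ in their legs. If they made these decisions in a slot that was not wasted, Observations 1 and 2 would imply that the first links of both legs succeed. This is impossible, since both meet $u$.

To estimate $\mathbb P(\mathcal E)$, let $\mu(v)$ be the mean of $f$ over the links ending at leaves of the subtree of $v$, and put $\mu_0=\mu(v_0)$. Let $\sigma^2(u)$ be the variance of $\mu(v)$ for a uniform child $v$ of $u$. Summing over ordered pairs of distinct children,
$$\mathbb P\big(f(x)=f(y)=1\mid u\big)=\frac{\sum_{v\ne v'}\mu(v)\mu(v')}{d(d-1)}=\mu(u)^2-\frac{\sigma^2(u)}{d-1}.$$
The same formula holds for the common value 0, with $1-\mu(u)$ in place of $\mu(u)$.

Let $u_j$ be uniform at depth $j$. Then $\mathbb E\mu(u_j)=\mu_0$, and
$$\sum_{j<n}\mathbb E\sigma^2(u_j)=\sum_{j<n}\big(\mathbb E\mu(u_{j+1})^2-\mathbb E\mu(u_j)^2\big)=\mu_0-\mu_0^2\le\frac14.$$
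Exactly half of the values $n-j$ are odd, so Jensen's inequality gives
$$\mathbb P(\mathcal E)\ge\frac{\mu_0^2+(1-\mu_0)^2}{2}-\frac1{4n(d-1)}\ge\frac14-\frac18=\frac18.$$

We now compare the reference runs with the runs on $b_{S_{xy}}$. Given $x$, a fixed link outside $P_x$ lies in $P_y$ with probability at most $1/(n(\Delta-2))$. For even $n$, this holds because the first link of $P_y\setminus P_x$ is uniform among $n(d-1)$ possibilities. For $n=1$, the probability is $1/(\Delta-1)$.

Hence the first $\lfloor R\rfloor$ reads of the reference run of $x$ meet $P_y\setminus P_x$ with probability at most $1/32$. The same holds with $x$ and $y$ exchanged. With probability at least $1/16$, the event $\mathcal E$ occurs and neither of these meetings does.

Consider such a pair, and suppose that neither link reads more than $R$ counters on input $b_{S_{xy}}$. By induction on the reads, both runs coincide with their reference runs. The links therefore decide $f(x)$ and $f(y)$, and the slot is wasted. So the pair is bad in any case. ∎

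Let $c_2=10^{-11}$ and $c_3=10^{-8}$.

**Theorem 2:** Let $\Delta\ge3$, let $n$ be 1 or a positive even integer, and suppose that $\epsilon n\le c_2$. Let a policy in COUNTER($B$) on $G(\Delta,n)$ be $\epsilon$-efficient for $(2B-1)$-batch traffic. Then, under some admissible traffic of this type, some link reads more than $n(\Delta-2)/32$ counters with frequency at least $c_3$.

*Proof:* Fix $(x,y)$ and apply tight traffic on $S_{xy}$ with $\beta=2B-1$. Let $J_{xy}(t)$ indicate that $(x,y)$ is bad for $t$ and $\omega$. Let $F_x(t)$ and $F_y(t)$ indicate that the respective link reads more than $R$ counters in slot $t$. By the definition of a bad pair,
$$J_{xy}(t)I(t)\le W(t)+F_x(t)+F_y(t).$$
We have $H=\beta$ and $|S_{xy}|\le3n$. Lemmas 1 and 2 give
$$\langle F_x\rangle+\langle F_y\rangle\ge\kappa\langle J_{xy}\rangle-\langle Z\rangle-\langle W\rangle-o(1)\ge\kappa\langle J_{xy}\rangle-4050c_2-o(1).$$

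Average this over the law of $(x,y)$, with each pair under its own traffic. By Lemma 3, the mean of $\langle J_{xy}\rangle$ is at least $1/16$ for every $T$. Since $4050c_2<\kappa/32$, the mean of the left side is at least $\kappa/32-o(1)$. There are finitely many pairs. So, for some pair, $\langle F_x\rangle$ or $\langle F_y\rangle$ has upper limit at least $\kappa/64>c_3$. ∎

## VI. A COUNTER(1) POLICY THAT MATCHES THE LOWER BOUNDS

Root the tree at any node. The *level* of a link is the depth of its upper end. Its *parent* is the link just above it, and its *siblings* are the other links with the same upper end. Fix an order on each set of siblings. The following policy is due to Sarkar and Ray.

> **TPM($k$)** [1]
>
> In each slot, the links draw a common, fresh, uniform number $i\in\{0,\dots,k-1\}$. Links whose level is congruent to $i$ modulo $k$ are silenced. Any other link attempts exactly when it is nonempty and neither its parent nor an earlier sibling attempts.

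By [1, Theorem 1], for any root and any sibling orders, TPM($k$) keeps the network stable under bounded i.i.d. arrivals whenever every load is less than $1-1/k$. Thus TPM($\lceil1/\epsilon\rceil$) is $\epsilon$-efficient.

Let the *size* of a link be one plus the number of links below it. We write SORTED-TPM for TPM($\lceil1/\epsilon\rceil$) with siblings in nonincreasing order of size. For $2\le\Delta\le N$, put
$$\Phi_1=\min\{N,1/\epsilon\},\qquad\Phi_2=\Delta\min\{\log_\Delta N,1/\epsilon\}.$$

**Lemma 4:** On a tree with at most $N$ links and degree at most $\Delta$, SORTED-TPM belongs to COUNTER(1). Each link has reach at most $\Phi_1$ and reads at most $\Phi_1+\Phi_2$ counters.

The reason is that a link with many earlier siblings has a much smaller subtree than its parent, and this cannot happen often along one path.

*Proof:* A silenced link reads nothing. For any other link $l_1$, list its successive ancestors $l_2,\dots,l_h$, stopping at the root or just below a silenced link. Then $h\le\min\{N,\lceil1/\epsilon\rceil-1\}\le\Phi_1$. Link $l_1$ reads the counters of these $h$ links and of their earlier siblings, and evaluates the rule from the top down. Its reach is at most $h$.

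Let $r_i\le\Delta$ be the position of $l_i$ in its sibling order, so that the number of reads is $\sum_ir_i$. The size of $l_{i+1}$ is at least $r_i$ times the size of $l_i$, and $N$ is at least $r_h$ times the size of $l_h$. Hence $\prod_ir_i\le N$. Concavity of the logarithm gives $r-1\le(\Delta-1)\log_\Delta r$ for $1\le r\le\Delta$. Therefore
$$\sum_ir_i\le h+(\Delta-1)\min\{\log_\Delta N,h\}\le\Phi_1+\Phi_2.\qquad∎$$

We can now state the main result.

**Theorem 3:** There is an absolute constant $c>0$ such that the following hold for all integers $B\ge1$ and $2\le\Delta\le N$, and all $0<\epsilon\le c_2$.

(a) On every tree with at most $N$ links and degree at most $\Delta$, SORTED-TPM is $\epsilon$-efficient. Its computation time never exceeds $3(\Phi_1+\Phi_2)$.

(b) On some such tree, every policy in COUNTER($B$) that is $\epsilon$-efficient for $(2B-1)$-batch traffic has a link whose average computation time is at least $c(\Phi_1+\Phi_2)$, under some admissible traffic of this type.

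*Proof:* Part (a) follows from Lemma 4 and the cited stability of TPM. For (b), it suffices to prove the bounds $\Omega(\Phi_1)$ and $\Omega(\Phi_2)$ separately, and to use the tree for the larger of the two quantities.

If $N<9$, the first bound holds because computation time is at least 1. Otherwise, take a path of $N$ links and put $k+1=\lfloor\min\{N/9,c_1/\epsilon\}\rfloor\ge1$. Since $2B-1\ge B$, Theorem 1 applies. It gives a link with average reach at least $(k+1)/80\ge c_1\Phi_1/160$.

If $\Delta=2$, then $\Phi_2\le2\Phi_1$ and we are done. Otherwise, put $m=\min\{\log_\Delta N,c_2/\epsilon\}\ge1$. Let $n$ be the largest element of $\{1,2,4,6,\dots\}$ that does not exceed $m$. Then $n\ge m/2$, and $G(\Delta,n)$ has at most $N$ links. By Theorem 2, some link makes on average at least
$$c_3n(\Delta-2)/32\ge c_2c_3\Phi_2/192$$
reads per slot. ∎

The term $\Phi_2$ measures the work needed for one decision. If counters can be collected in parallel and only rounds are charged, the same proof shows that the optimum is $\Theta(\Phi_1)$.

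## VII. A COUNTER($B$) POLICY WITH CONSTANT COMPUTATION TIME IN PATHS

Theorem 1 weakens when the counters are much larger than the batches. We now show that some such weakening is unavoidable. Let $G$ be a path with consecutively numbered links. The following policy assigns each link a share of the slot and applies the standard threshold rounding for bipartite graphs.

> **SHARE($B$)**
>
> Put $s_l=\min\{Q_l,B\}/(2B)$. If $Q_l<B$, set $x_l=s_l$. Otherwise set $x_l=1-\max_{m\sim l}s_m$, where $m\sim l$ ranges over the other links adjacent to $l$ and an empty maximum is 0.
>
> The links draw a common, fresh, uniform $U\in[0,1)$. An odd link attempts if $U<x_l$, and an even link attempts if $U\ge1-x_l$.

Each link reads at most three counters and has reach at most 1. Adjacent links satisfy $x_l+x_m\le1$, so there are no collisions. Link $l$ thus succeeds with probability $x_l$, and $x_l\ge s_l$.

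**Theorem 4:** Suppose that at most $\alpha$ packets arrive per link per slot and that $B\ge4(\alpha+1)/\epsilon^2$. Then SHARE($B$) is $\epsilon$-efficient for such traffic on every path.

Intuitively, a link with rate below $1/2$ drains whenever $s_l$ exceeds its rate. Its counter therefore gives an estimate of that rate, and a saturated neighbor can take the rest of the slot. The proof is in the Appendix.

For Bernoulli traffic, $B\ge8/\epsilon^2$ thus suffices for constant computation time on paths. Conversely, Theorem 1 shows that reach at most $k$ on a path of at least $8k+9$ links requires $B>c_1/((k+1)\epsilon)$. The counter length needed for constant computation time is therefore $\Theta(\log(1/\epsilon))$ bits as $\epsilon\to0$.

## VIII. CONCLUSION

We have determined, within constant factors and for small $\epsilon$, the worst-case computation time of memoryless scheduling in trees when queues are seen through counters that bursts of arrivals can saturate. In this setting, shared randomness, a clock, collisions and adaptive access to distant queues give no order improvement over the partitioning policy of [1] with sorted siblings.

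Two questions remain open for Bernoulli traffic. On paths, the smallest $B$ that permits constant reach lies between the orders $1/\epsilon$ and $1/\epsilon^2$. In trees of large degree, we do not know whether counters with $B\ge2$ can remove the factor $\Delta$ from the product $\Delta/\epsilon$.

## APPENDIX

### Proof of Theorem 4

Fix admissible traffic. The queue vector is a Markov chain. For a function $g$ of the state, write $\mathcal Dg$ for its expected change in one slot. Call a link *light* if its rate is below $1/2$, and *heavy* otherwise. Every neighbor of a heavy link is light.

Put $\gamma=\epsilon/4$. For a light link $m$, define $h_m$ by $h_m(0)=0$ and
$$h_m'(z)=\min\Big\{1,\frac{(z-2B\lambda_m)^+}{2B\gamma}\Big\}.$$
We claim that
$$h_m'(Q_m)(x_m-\lambda_m)\ge(s_m-\lambda_m)^+-\gamma.\tag{5}$$
If $h_m'(Q_m)>0$, then $x_m\ge s_m>\lambda_m$. So the left side is always nonnegative, and (5) holds when $h_m'(Q_m)=1$. If $h_m'(Q_m)<1$, then $s_m<\lambda_m+\gamma$ and the right side is negative. This proves (5).

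The derivative $h_m'$ is Lipschitz with constant $1/(2B\gamma)$, and $\mathbb E[(A_m-D_m)^2\mid Q]\le\alpha+1$. By (5) and the assumption on $B$,
$$\mathcal Dh_m(Q_m)\le-(s_m-\lambda_m)^++\gamma+\frac{\alpha+1}{4B\gamma}\le-(s_m-\lambda_m)^++\frac\epsilon2.\tag{6}$$

For a heavy link $l$, put $L_l=Q_l+\sum_{m\sim l}h_m(Q_m)$. When $Q_l\ge B$,
$$x_l\ge1-\max_{m\sim l}\lambda_m-\sum_{m\sim l}(s_m-\lambda_m)^+.$$
Since $l$ has at most two neighbors, (6) then gives $\mathcal DL_l\le-\delta_l$, where
$$\delta_l=1-\epsilon-\lambda_l-\max_{m\sim l}\lambda_m>0.$$
When $Q_l<B$, we have $L_l\le B+\sum_{m\sim l}Q_m$. The increments of $L_l$ are bounded and $L_l\ge Q_l$. Hence there is a constant $C$, independent of the state, such that in both cases
$$\mathcal D(L_l^2)\le-2\delta_lQ_l+C\Big(1+\sum_{m\sim l}Q_m\Big).$$

A light link with $Q_m\ge B$ has $x_m\ge1/2$. After enlarging $C$, we therefore have in every state
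$$\mathcal D(Q_m^2)\le-(1-2\lambda_m)Q_m+C.$$
For a sufficiently large constant $K$, the function
$$V=\sum_{l\text{ heavy}}L_l^2+K\sum_{m\text{ light}}Q_m^2$$
consequently satisfies $\mathcal DV\le C'-\delta\sum_lQ_l$ for some $C'<\infty$ and $\delta>0$.

The empty state can be reached from every state, because a slot without arrivals has positive probability and every nonempty link has $x_l>0$. The chain is thus irreducible on the states reachable from the empty state, and Foster's criterion shows that it is positive recurrent. Summing the drift inequality over time bounds the stationary mean of $\sum_lQ_l$ by $C'/\delta$. The ergodic theorem now gives stability in the sense of Definition 1. ∎
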